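# On the rate distortion function and noise sensitivity of band-limited Bernoulli Gaussian sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An i.i.d. Bernoulli($p$)-Gaussian sequence is passed through an ideal low-pass filter that keeps a fraction $a$ of its spectrum, where $0<p<a<1$. We find the exact exponents with which the errors of optimal decoders vanish, when first the length tends to infinity and then the distortion $D$ of the filtered sequence tends to zero. They are governed by the root $\gamma$ of

$$\frac2\pi\int_0^\infty \frac{pe^{\gamma\xi}}{1-p+pe^{\gamma\xi}}\,\frac{d\xi}{\cosh\xi}=a .$$

In white Gaussian noise, the mean square error is $D^{\min(1,\gamma/2)+o(1)}$ and the support error rate is $D^{\min(1,\gamma)/2+o(1)}$. Under the worst perturbation of power $D$, the mean square error is $D^{\gamma/(\gamma+2)+o(1)}$. The sensitivity to white noise is bounded above an explicit bandwidth and unbounded below it. This bandwidth is asymptotic to $2\sqrt p$ for small $p$, whereas the threshold for Gaussian sensing matrices is $p$. We also determine the rate distortion function of the filtered sequence up to $O(D^c)$ for some $c>0$.

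## I. The band-limited Bernoulli-Gaussian model and some simple bounds

**Notations:** rates are in bits, $H(p)$ is the binary entropy, and $q=1-p$. Vectors in $\mathbb R^n$ are indexed modulo $n$ and are also regarded as periodic sequences on $\mathbb Z$. Positive constants $c,C$ may change from line to line. They never depend on $n$, $D$ or the scale parameter $t$.

Chang [1] studied sparse signals with known statistics that need only be recovered within a distortion. He treated a lossy compressor as a channel, and asked how much information about the support of the signal must pass through it. In sensing, however, the compressor sees measurements of the signal. A basic measuring device is the low-pass filter, and inverting it is the problem of super-resolution. We ask how much of the support and the amplitudes survives when the filtered signal is distorted.

### A. The model

**Definition 1.** Let $x_k=b_ks_k$, where $b_k\sim$ Bernoulli($p$) and $s_k\sim N(0,1)$ are all independent. Let $S=\{k:b_k=1\}$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the discrete Fourier frequencies $l$ with $|l|\le an/2$. The band-limited Bernoulli-Gaussian sequence is $y=Px$.

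**Definition 2.** Let $z\sim N(0,I_n)$ be independent of $x$, and put $\tilde y=y+\sqrt D\,z$.

- $M_n(D)=\frac1nE\|x-E[x|\tilde y]\|^2$ is the error in white noise.
- $B_n(D)$ is the least probability of error in deciding $b_0$ from $\tilde y$.
- $W_n(D)$ is the supremum of $\frac1nE\|x-E[x|\hat y]\|^2$ over all $\hat y$, jointly distributed with $x$, such that $E\|y-\hat y\|^2\le nD$. This class includes the output of every lossy code for $y$ with distortion $D$.
- $R_n(D)$ is the infimum of $\frac1nI(y;\hat y)$ under the same constraint. It is the rate distortion function, per entry, of a stream of independent copies of $y$.

A statement about $M(D)$, $B(D)$, $W(D)$ or $R(D)$ is meant for both the upper and the lower limit as $n\to\infty$. Asymptotics in $D$ refer to $D\to0$ with $p$ and $a$ fixed.

### B. Review of earlier work

Without the filter, [1] shows that the support adds at least $p\log_2\frac1p-o(1)$ bits to the rate at small $D$. Its exact limiting cost is $H(p)$, by the high resolution theory of mixed distributions [2], [3]; see also [4]. For i.i.d. Gaussian sensing matrices with $an$ rows, Wu and Verdú [5] proved that the noise sensitivity, which is the ratio of error to noise variance, is bounded for $a>p$ and unbounded for $a<p$.

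For low-pass measurements, stability has mostly been studied in the worst case. The usual assumptions are a bound on the local density of the spikes [6], a minimum separation [7], [8], or clusters of bounded size [9], [10]. A long Bernoulli sequence contains every finite pattern, so none of them holds.

Exponential ill-conditioning of deterministic Fourier submatrices is studied in [11], [12] and, most recently, [13]. For random sampling of band-limited signals, the failure of uniform stability appears in [14], and the amplification caused by interpolation is discussed in [15]. To our knowledge, neither the error exponents nor the noise sensitivity threshold of the present model were known, even for a decoder that is given $S$.

### C. Bounds from a genie

Revealing $b$ to the decoder makes the problem Gaussian. Let $P_S$ be the principal submatrix of $P$ on $S$. Let $\nu_n$ be $1/n$ times the expected counting measure of its eigenvalues. It has mass $p$ and is supported in $[0,1]$. The next two propositions are proved in Appendix A.

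**Proposition 1.** The measures $\nu_n$ converge weakly to a measure $\nu=\nu_{p,a}$. The limiting white noise error when $b$ is known is
$$M^0(D)=\lim_n\tfrac1nE\operatorname{tr}(I+P_S/D)^{-1}=\int\frac{D}{D+\lambda}\,d\nu(\lambda).$$
Moreover,
$$M(D)\ge M^0(D)\ge\max\Big\{\frac{pD}{1+D},\,p-a\Big\},\qquad B(D)\ge q\max\Big\{M^0(D),\,p\sqrt{\tfrac D{1+D}}\Big\}.$$

**Proposition 2.** Let $R^0_n(D)$ be the infimum of $\frac1nI(y;\hat y|b)$ subject to $E\|y-\hat y\|^2\le nD$. Then $R_n(D)\le R_n^0(D)+H(p)$. For $0<D<\int\lambda\,d\nu_n$,
$$R_n^0(D)=\frac12\int\log_2^+\frac\lambda\theta\,d\nu_n,\qquad\text{where }D=\int\min(\lambda,\theta)\,d\nu_n. \tag{1}$$

By Proposition 1 the error does not vanish when $a<p$. From now on $0<p<a<1$.

## II. The exact exponents

For real $\beta$ put
$$\alpha(\beta)=\frac2\pi\int_0^\infty\frac{pe^{\beta\xi}}{q+pe^{\beta\xi}}\,\frac{d\xi}{\cosh\xi}. \tag{2}$$
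This function is smooth, with $\alpha'>0$, $\alpha(0)=p$ and $\alpha(\infty)=1$. Let $\gamma=\gamma(p,a)>0$ be the unique solution of $\alpha(\gamma)=a$.

**Theorem 1 (Main theorem).** Let $0<p<a<1$.

1. $M(D)=D^{\min(1,\gamma/2)+o(1)}$, and $M(D)=O(D)$ if $\gamma>2$. The same holds for $M^0$.
2. $B(D)=D^{\min(1,\gamma)/2+o(1)}$.
3. $W(D)=D^{\gamma/(\gamma+2)+o(1)}$.
4. The function $\log_2\lambda$ is $\nu$-integrable, and for some $c>0$,
$$R(D)=\frac p2\log_2\frac pD+H(p)+\frac12\int\log_2\lambda\,d\nu(\lambda)+O(D^c).$$

The number $\gamma$ comes from an interpolation problem. Let $PW_a$ be the space of entire functions $g(z)=\int_{-a/2}^{a/2}\phi(\theta)e^{2\pi i\theta z}d\theta$ with $\phi\in L^2$. These satisfy
$$\|g\|^2:=\sum_{k\in\mathbb Z}|g(k)|^2=\int_{\mathbb R}|g|^2,\qquad |g(z)|\le\|g\|e^{\pi a|\operatorname{Im}z|}.$$
Let $\Pi$ be the orthogonal projection of $\ell^2(\mathbb Z)$ onto their sample sequences. For $T\subset\mathbb Z$ define
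$$\rho_a(j,T)=\inf\{\|g\|:\ g\in PW_a,\ g(j)=1,\ g=0\text{ on }T\setminus\{j\}\}.$$
This quantity increases with $T$. For finite $T$ it is finite and attained. Its reciprocal is the distance from $\Pi e_j$ to the span of the vectors $\Pi e_k$, $k\in T\setminus\{j\}$. Hence
$$\rho_a(j,T)=\sup\big\{|f_j|/\|\Pi f\|:\ f\ne0\text{ real and finitely supported in }T\cup\{j\}\big\}. \tag{3}$$

**Theorem 2.** Let $0<p<a<1$, and let $S$ be a Bernoulli($p$) subset of $\mathbb Z$. Then
$$\Pr\big(\rho_a(0,S)\ge e^t\big)=e^{-\gamma t+o(t)}\qquad(t\to\infty).$$

*Proof of Theorems 1 and 2.* Theorem 2 follows from Lemmas 1 and 5 and Markov's inequality. The lower bounds in parts 1–3 of Theorem 1 follow from Proposition 1 and Lemma 2. The upper bounds are Lemmas 7 and 8. Part 4 is Lemma 9. $\blacksquare$

The argument has four steps. Section III exhibits rare clusters of spikes on which the filter is nearly singular. Section IV shows that no other configuration produces the same ill-conditioning with exponentially larger probability. Section V removes the genie. Section VI derives the upper bounds and the rate.

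## III. First step: lower bounding the errors by dense clusters

Write $\Phi_\beta(u)=\ln(q+pe^{\beta u})$, so that
$$\frac2\pi\int_0^\infty\frac{\Phi_\beta'(\xi)}{\cosh\xi}\,d\xi=\beta\alpha(\beta). \tag{4}$$

**Lemma 1.** Let $S$ be a Bernoulli($p$) subset of $\mathbb Z$. There are integers $L_t=O(t)$ such that
$$\Pr\big(\rho_a(0,S\cap(-L_t,L_t))\ge e^t\big)\ge e^{-\gamma t-o(t)}.$$

*Proof.* Let $\Omega$ be the plane with the real rays $|z|\ge L$ removed. On $\Omega$ we have $\operatorname{Re}\sqrt{L^2-z^2}\ge|\operatorname{Im}z|$. So for $g\in PW_a$, the function $g(z)e^{-\pi a\sqrt{L^2-z^2}}$ is holomorphic on $\Omega$ and bounded by $\|g\|$.

The map $z=2L\zeta/(1+\zeta^2)$ takes the unit disc onto $\Omega$. An integer $k$ with $0<|k|<L$ corresponds to $|\zeta|=e^{-\operatorname{arccosh}(L/|k|)}$. Jensen's formula therefore gives
$$\ln\rho_a(0,S\cap(-L,L))\ge Y_L:=\sum_{0<|k|<L}b_k\operatorname{arccosh}\frac L{|k|}-\pi aL .$$

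Riemann sums of monotone integrable functions converge. Thus, for every real $\beta$,
$$\frac1L\ln Ee^{\beta Y_L}\to\Lambda(\beta):=2\int_0^1\Phi_\beta\big(\operatorname{arccosh}\tfrac1\tau\big)\,d\tau-\pi a\beta=\pi\beta(\alpha(\beta)-a).$$
The last equality follows from the substitution $\tau=1/\cosh\xi$, integration by parts and (4).

The function $\Lambda$ is differentiable, with $\Lambda(\gamma)=0$ and $v:=\Lambda'(\gamma)>0$. Its Legendre transform at $v$ is $\gamma v$. The Gärtner–Ellis lower bound [19, Theorem 2.3.6] gives $\Pr(Y_L>v'L)\ge e^{-\gamma vL-o(L)}$ for each $v'\in(v/2,v)$. Take $L=\lceil t/v'\rceil$, which is at most $L_t:=\lceil2t/v\rceil$, and let $v'\uparrow v$. $\square$

**Lemma 2.** $M^0(D)\ge D^{\gamma/2+o(1)}$ and $W(D)\ge D^{\gamma/(\gamma+2)+o(1)}$.

*Proof.* Take $\lfloor n/(2L_t)\rfloor$ disjoint blocks of $2L_t$ consecutive sites. Call a block bad if its intersection with $S$ supports a real unit vector $f$ with $\|\Pi f\|\le e^{-t}$. Choose one such $f$ in each bad block, as a function of $b$.

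The event in Lemma 1 is independent of $b_0$. By (3), a block is therefore bad with probability $\pi_t\ge pe^{-\gamma t-o(t)}$. The entries of $P$ converge to those of $\Pi$, so $\|Pf\|^2\le2e^{-2t}$ for large $n$.

The chosen vectors are orthonormal. With $D=e^{-2t}$, Jensen's inequality gives
$$\operatorname{tr}(I+P_S/D)^{-1}\ge\sum_f\frac1{1+\|Pf\|^2/D}\ge\frac13\,\#\{\text{bad blocks}\}.$$
Hence $M^0(D)\ge\pi_t/(6L_t)$, which is the first bound.

For the second, put $D=e^{-(\gamma+2)t}$. Mark bad blocks by independent coin tosses, so that a block is marked with overall probability $\pi_t'=\min(\pi_t,e^{-\gamma t})$. Let
$$\hat y=P\Big(x-\sum_{f\text{ marked}}\langle x,f\rangle f\Big).$$
Given $b$ and the marks, the coefficients $\langle x,f\rangle$ are independent standard Gaussians, and they are independent of $\hat y$. So $E\|y-\hat y\|^2\le ne^{-2t}\pi_t'\le nD$, while each marked block adds at least $1$ to the total squared error. Thus $W(D)\ge\pi_t'/(2L_t)=e^{-\gamma t-o(t)}$. $\square$

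## IV. Upper bounding the interpolation norm

We must now construct a good interpolating function for all but very rare supports. We do so by adding zeros to the prescribed ones and dualizing their choice, an idea from Beurling–Malliavin theory [16], [17]. The dual variables turn out to be analytic functions with values in a half-strip. They are controlled by a harmonic majorant, in the manner of Pichorides' inequalities for conjugate functions [18].

### A. An inequality in the half-strip

A bar denotes the average over the unit circle.

**Lemma 3.** Let $F$ be holomorphic near the closed unit disc. Suppose that $u=\operatorname{Re}F\ge0$ and $|\operatorname{Im}F|\le\pi/2$ on the disc. Then, for $\beta>0$,
$$\overline{\Phi_\beta(u)}\le\beta\bar u\big(\alpha(\beta)+\beta\bar u/4\big),\qquad \overline{u^2}\le\bar u^2+\pi^2/4 .$$

*Proof.* The second inequality follows from the mean value property of $\operatorname{Re}F^2$.

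For the first, let $\Psi$ be the odd extension of $\Phi_\beta|_{[0,\infty)}$. Let $Z$ be standard Cauchy, and put $\xi_v=\operatorname{arcsinh}(Z\cos v)$. For $|v|<\pi/2$, the density of $\xi_v$ is
$$\frac{\cos v\cosh\xi}{\pi(\cos^2v+\sinh^2\xi)}=\frac1\pi\operatorname{Re}\frac1{\cosh(\xi+iv)} .$$
It follows that $U(u+iv)=E\Psi(u+\xi_v)$ is harmonic in the strip $|v|<\pi/2$ and continuous on its closure.

Consider $\Phi_\beta(u)-U(u+iv)$ on the half-strip $u\ge0$. It is subharmonic because $\Phi_\beta$ is convex, and bounded because $\Psi$ is Lipschitz. It vanishes at $u=0$ by symmetry, and at $v=\pm\pi/2$ because $\xi_v=0$ there. By the Phragmén–Lindelöf principle, $\Phi_\beta(u)\le U(u+iv)$. Therefore
$$\overline{\Phi_\beta(u)}\le\overline{U\circ F}=U(F(0)).$$

Finally, $|\xi_v|\le|\xi_0|$ and $0\le\Phi_\beta''\le\beta^2/4$. By (4), for $u\ge0$,
$$\partial_uU=E\Phi_\beta'(|u+\xi_v|)\le E\Phi'_\beta(u+|\xi_0|)\le\beta\alpha(\beta)+\beta^2u/4 .$$
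Integrate from $0$ to $\operatorname{Re}F(0)=\bar u$. $\square$

### B. Polynomials with random prescribed zeros

**Lemma 4.** Let $\beta>0$ and $\alpha(\beta)<a'<1$. There is $c_0>0$ such that the following holds for every fixed $\tau>0$. Let $T$ be a Bernoulli($p$) subset of $\{1,\dots,N-1\}$, and put $\theta_k=2\pi k/N$. Except with probability at most $e^{-N\min(\beta\tau,c_0)+o(N)}$, there is a polynomial $Q$ of degree at most $a'N$ with
$$Q(1)=1,\qquad Q(e^{i\theta_k})=0\ \ (k\in T),\qquad\max_{|z|=1}|Q(z)|\le e^{\tau N}.$$

*Proof.* Let $m=\lfloor a'N\rfloor$, and put
$$u_0=\frac{4(a'-\alpha(\beta))}\beta,\qquad c_0=\frac{2(a'-p)^2u_0^2}{u_0^2+\pi^2/4}.$$
By Hoeffding's inequality, $|T|>m$ has probability at most $e^{-c_0N+o(N)}$. So assume $\ell=m-|T|\ge0$.

*The prescribed zeros.* Fix $r\in(0,1)$. Let $K(\theta)=\ln|1-re^{i\theta}|$ and $G_\chi(\theta)=K(\theta-\chi)-K(\theta)$. Since $|1-re^{i\theta}|^2=(1-r)^2+r|1-e^{i\theta}|^2$, the function
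$$d(\theta)=K(\theta)-\tfrac12\ln r-\ln|1-e^{i\theta}|$$
is nonnegative. Also
$$\sum_{k=1}^{N-1}d(\theta_k)=\ln\frac{1-r^N}{N(1-r)}+\frac{N-1}2\ln\frac1r\le\frac N2\ln\frac1r .$$
Hence $Q_T(z)=\prod_{k\in T}\frac{z-e^{i\theta_k}}{1-e^{i\theta_k}}$ satisfies
$$\ln|Q_T(e^{i\chi})|\le\sum_{k\in T}G_\chi(\theta_k)+\frac N2\ln\frac1r .$$

*The added zeros.* Let $\mu$ be a probability measure on $[0,2\pi)$. Choose quantiles $\phi_1,\dots,\phi_\ell$ whose counting function is within $1$ of the distribution function of $\ell\mu$. Integration by parts gives $|\sum_jG_\chi(\phi_j)-\ell\int G_\chi\,d\mu|\le C_r$ for all $\chi$. Put
$$Q(z)=Q_T(z)\prod_{j=1}^\ell\frac{1-rze^{-i\phi_j}}{1-re^{-i\phi_j}} .$$
This polynomial has degree $m$, takes the required values, and satisfies
$$\ln|Q(e^{i\chi})|\le\sum_{k\in T}G_\chi(\theta_k)+\ell\int G_\chi\,d\mu+\frac N2\ln\frac1r+C_r .$$

For a probability measure $\omega$, let $G_\omega=\int G_\chi\,d\omega(\chi)$ and $u_\omega=G_\omega-\min G_\omega$. Since $\overline{G_\omega}=0$, we have $\bar u_\omega=-\min G_\omega$. The minimax theorem for a continuous kernel on a product of compact spaces gives
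$$\min_\mu\max_\chi\Big[\sum_{k\in T}G_\chi(\theta_k)+\ell\int G_\chi\,d\mu\Big]=\max_\omega\Big[\sum_{k\in T}G_\omega(\theta_k)+\ell\min G_\omega\Big].$$
So the best choice of $\mu$ yields
$$\ln\max_{|z|=1}|Q|\le\max_\omega Y(u_\omega)+\frac N2\ln\frac1r+C_r,\qquad Y(u):=\sum_{k\in T}u(\theta_k)-m\bar u. \tag{5}$$

*The dual variables.* On the circle, $u_\omega$ is the real part of
$$F(z)=\bar u_\omega+\int_{[0,2\pi)}\Big[\operatorname{Log}(1-rze^{-i\chi})-\operatorname{Log}(1-rz)+\frac{i(\chi-\pi)}2\Big]d\omega(\chi).$$
For $0<\chi<2\pi$, the map $z\mapsto e^{i(\chi-\pi)/2}(1-ze^{-i\chi})/(1-z)$ takes the disc onto the right half-plane. Thus the integrand has imaginary part in $[-\pi/2,\pi/2]$, and this is also true for $\chi=0$. Moreover $\operatorname{Re}F\ge0$ by the minimum principle. Lemma 3 therefore applies to every $u_\omega$.

*The probability.* For fixed $r$, the functions $u_\omega$ are uniformly bounded and uniformly Lipschitz. For $\delta>0$, choose among them a finite $\delta$-net in the supremum norm. It does not depend on $N$, and passing to a net point changes $Y$ by at most $2\delta N$.

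Take $\delta$ and $1-r$ so small that $\tau'=\tau-3\delta-\frac12\ln\frac1r>0$. For large $N$, (5) shows that failure forces $Y(u)\ge\tau'N$ for some $u$ in the net. There are two cases.

If $\bar u\le u_0$, the first inequality of Lemma 3 gives
$$\ln Ee^{\beta Y(u)}=N\big(\overline{\Phi_\beta(u)}-\beta a'\bar u\big)+o(N)\le o(N).$$
Hence $\Pr(Y(u)\ge\tau'N)\le e^{-\beta\tau'N+o(N)}$.

If $\bar u>u_0$, we use $EY(u)=-(a'-p)\bar uN+o(N)$. Hoeffding's inequality and the second inequality of Lemma 3 give $\Pr(Y(u)\ge0)\le e^{-c_0N+o(N)}$.

Sum over the net, and then let $\delta\to0$ and $r\to1$. $\square$

### C. From polynomials to exact interpolation

For $0<\epsilon<1$ and an integer $t\ge2$, define the window
$$\psi_t(z)=\Big(\frac{\sin(\pi\epsilon z/t)}{\pi\epsilon z/t}\Big)^t .$$
It belongs to $PW_\epsilon$, and
$$\psi_t(0)=1,\qquad\|\psi_t\|^2\le t/\epsilon,\qquad|\psi_t(k)|\le\min\Big\{1,\Big(\frac t{\epsilon|k|}\Big)^t\Big\}. \tag{6}$$

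**Lemma 5.** Let $S$ be a Bernoulli($p$) subset of $\mathbb Z$. If $0<\beta<\gamma$, then $E\rho_a(0,S)^\beta<\infty$.

*Proof.* Choose $\beta'\in(\beta,\gamma)$ and $a'\in(\alpha(\beta'),a)$, and put $\epsilon=a-a'$. Let $c_0$ be the constant of Lemma 4 for $\beta'$ and $a'$. Fix an integer $\kappa\ge\max\{e^2/\epsilon,\ \beta'/(2c_0)\}$.

Apply Lemma 4 with $N=2\kappa t$ and $\tau=1/(2\kappa)$ to the nonzero residues of $S\cap(-\kappa t,\kappa t]$. Except with probability $e^{-\beta't+o(t)}$, we obtain
$$g(z)=e^{-\pi ia'z}\,Q(e^{2\pi iz/N})\,\psi_t(z)\in PW_a .$$
This function has $g(0)=1$ and $\|g\|\le e^t\sqrt{t/\epsilon}$. It vanishes at the other points of $S\cap(-\kappa t,\kappa t]$.

Let $\beta_0=\min(1,\beta)$ and fix $d>1/\beta_0$. For $t\ge d$ and $|k|\ge\kappa t$, (6) gives
$$|g(k)|\le\Big(\frac{et}{\epsilon|k|}\Big)^d e^{-(t-d)} .$$
So there are $t_0$ and a deterministic sequence $h\ge0$, with $\sum_kh_k^{\beta_0}\le\frac12$, such that $|g(k)|\le h_k$ on $S\setminus\{0\}$ whenever $t\ge t_0$.

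Carry out this construction around every site $j$. Let $t_j$ be the first $t\ge t_0$ at which it succeeds, and put $A_j=e^{t_j}\sqrt{t_j/\epsilon}$. The $A_j$ are identically distributed, and $EA_j^\beta<\infty$ because $\beta<\beta'$.

Let $f$ be finitely supported in $S$. Every $g\in PW_a$ satisfies $\sum g(k)f_k=\sum g(k)(\Pi f)_k$. Hence
$$|f_j|\le A_j\|\Pi f\|+\sum_kh_{k-j}|f_k|\qquad(j\in\mathbb Z).$$
Since $f$ is bounded and $\sum h_k\le\frac12$, iteration gives $|f_0|\le\|\Pi f\|\sum_k\tilde h_kA_k$. Here $\tilde h=\sum_{i\ge0}h^{*i}$ satisfies $\sum_k\tilde h_k^{\beta_0}\le2$.

By (3), $\rho_a(0,S)\le\sum_k\tilde h_kA_k$ on the event $0\in S$. The right side has a finite $\beta$-th moment, by Minkowski's inequality if $\beta\ge1$ and by subadditivity otherwise. Finally, $\rho_a(0,S)$ is independent of $b_0$. $\square$

## V. Removing the genie

The union of two supports can have density above $a$, so interpolation alone does not compare two candidate signals. We use the continuous amplitudes. Roughly, if two filtered signals agree locally to within $e^{-t}$, every disagreement of their supports requires an exponentially unlikely coincidence. Only $e^{O(t)}$ local supports exist, so only boundedly many disagreements occur.

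Fix $0<\beta<\gamma$ and $0<\delta<1$. Choose $\epsilon>0$ with $\alpha(\beta)<a-2\epsilon$, and write $\rho=\rho_{a-2\epsilon}$. For an integer $t$, put $N=\kappa t$ with $\kappa=\lceil e^2/\epsilon\rceil$. Define
$$\rho_t^*=\max_{|j|\le N}\rho(j,S\cap[-2N,2N]),\qquad\|w\|_*=\sum_{k\in\mathbb Z}\frac{|w_k|}{1+k^2}.$$
For $n>4N$, Lemma 5 gives
$$E(\rho_t^*)^\beta\le Ct. \tag{7}$$
By the triangle inequality for sub-Gaussian norms, $\|x\|_*$ and $\|z\|_*$ are sub-Gaussian, uniformly in $n$.

**Lemma 6.** For every $K>0$ there is $C$ such that the following holds for all large $t$ and all $n>4N$. Let $(x,x')$ be any coupling of two Bernoulli-Gaussian sequences, and let $w=x-x'$. Outside an event of probability at most $e^{-Kt}$,
$$\|Pw\|_*\le e^{-t}\ \text{ and }\ \rho^*_t\le e^{(1-\delta)t}\quad\Longrightarrow\quad|w_0|\le t^C\rho_t^*e^{-t}.$$

*Proof.* Fix an integer $m>(4\kappa+K)/\delta$. Let $T\subset[-2N,2N]$, let $J\subset[-N,N]$ have at most $m$ points, and let $|j|\le N$. Take $g_0$ attaining $\rho(j,T)$ and set
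$$g_{j,T,J}(z)=g_0(z)\,\psi_t(z-j)\prod_{i\in J\setminus\{j\}}\frac{\sin\frac{\pi(z-i)}{4N}}{\sin\frac{\pi(j-i)}{4N}} .$$
For large $t$, this function $g$ lies in $PW_a$. It equals $1$ at $j$ and vanishes on the rest of $T\cup J$. The product is at most $(2N)^m$ in absolute value on the real line.

The samples of $g$ are summable and band-limited. So $\sum g(k)w_k=\sum g(k)(Pw)_k$ for the periodic sequence $w$. By (6), $|\psi_t(k)|\le Ct^2/(1+k^2)$ for all $k$, with an extra factor $e^{-2t}$ when $|k|>N$. Consequently
$$\Big|\sum_{|k-j|\le N}g(k)w_k\Big|\le t^{C}\rho(j,T)\big(\|Pw\|_*+e^{-2t}\|w\|_*\big).$$
Discard the event $\|w\|_*>t$, which has probability $O(e^{-ct^2})$. After increasing $C$, the hypothesis $\|Pw\|_*\le e^{-t}$ implies
$$\Big|\sum_{|k-j|\le N}g_{j,T,J}(k)w_k\Big|\le t^C\rho(j,T)e^{-t}\qquad\text{for all }j,T,J. \tag{8}$$

Let $S'$ be the support of $x'$. For fixed disjoint $T$ and $J$ with $|J|=m$, consider the event
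$$J\subset S',\qquad\Big|\sum_{|k-j|\le N}g_{j,T,J}(k)x'_k\Big|\le t^Ce^{-\delta t}\quad\text{for all }j\in J. \tag{9}$$
In the $j$-th sum, $x_j'$ has coefficient $1$ and the other entries indexed by $J$ have coefficient $0$. Conditioning on $S'$ and on $x'$ outside $J$, we see that (9) has probability at most $(t^Ce^{-\delta t})^m$. There are at most $2^{4N+1}(2N+1)^m$ pairs $(T,J)$. By the choice of $m$, the union of the events (9) has probability $o(e^{-Kt})$. Discard it too.

Now assume both hypotheses and take $T=S\cap[-2N,2N]$. Suppose that $(S'\setminus S)\cap[-N,N]$ contains an $m$-point set $J$. For $j\in J$, the sequence $x$ contributes nothing to the sum in (8). Then (8) implies (9), which we have excluded.

So $J=(S'\setminus S)\cap[-N,N]$ has fewer than $m$ points. With this $J$ and $j=0$, the sum in (8) equals $w_0$. $\square$

## VI. Upper bounding the errors and computing the rate

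In this section, $\lesssim$ hides a constant times a power of $\ln(1/D)$, uniformly in large $n$.

Given an observation, let $x'$ be an independent draw from the posterior law of $x$. Let $b'$ be its support indicator, and put $w=x-x'$. Then $x'$ is Bernoulli-Gaussian, and $E\|w\|^2$ is twice the minimum mean square error. Since $w_0$ is sub-Gaussian, the event $|w_0|>\ln(1/D)$ contributes less than any power of $D$ to $Ew_0^2$.

### A. White noise

**Lemma 7.** $M(D)\le D^{\min(1,\gamma/2)-o(1)}$ and $B(D)\le D^{\min(1,\gamma)/2-o(1)}$. If $\gamma>2$, then $M(D)=O(D)$.

*Proof.* Define $z'$ by $\tilde y=Px'+\sqrt D\,z'$. Then $(x',z')$ has the law of $(x,z)$, and $Pw=\sqrt D(z'-z)$.

Let $t$ be the largest integer with $e^{-t}\ge\sqrt D\ln(1/D)$. Then $\|Pw\|_*\le e^{-t}$ except with probability $O(e^{-ct^2})$. Let $\mathcal G$ be the event $|w_0|\le t^C\rho_t^*e^{-t}$. Lemma 6 with $K=\beta$, together with (7) and Markov's inequality, gives $\Pr(\mathcal G^c)\lesssim e^{-(1-\delta)\beta t}$. By cyclic symmetry and (7),
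$$2M_n(D)=Ew_0^2\lesssim E\min(1,\rho^*_te^{-t})^2+e^{-(1-\delta)\beta t}\lesssim e^{-\min(2,(1-\delta)\beta)t}.$$

If $b_0=1$ and $b_0'=0$, then $w_0=s_0$, and $s_0$ is independent of $\rho_t^*$. By exchangeability,
$$B_n(D)\le\Pr(b_0\ne b_0')\lesssim E\min(1,\rho_t^*e^{-t})+e^{-(1-\delta)\beta t}\lesssim e^{-\min(1,(1-\delta)\beta)t}. \tag{10}$$
Letting $\beta\uparrow\gamma$ and $\delta\downarrow0$ proves the two exponent bounds.

Now let $\gamma>2$, and choose $\beta$ and $\delta$ with $(1-\delta)\beta>2$. Let $\mathcal F$ be the event that $b$ and $b'$ agree on $[-N,N]$. By (10), $\Pr(\mathcal F^c)\lesssim e^{-t}$. Hölder's inequality gives
$$E[w_0^2;\mathcal F^c]\lesssim e^{-2t}\Pr(\mathcal F^c)^{1-2/\beta}+e^{-(1-\delta)\beta t}.$$
Thus $E[w_0^2;\mathcal F^c]=o(D)$.

Let $g=g_0\psi_t$, where $g_0$ is the minimizer for $\rho(0,S\cap[-N,N])$. On $\mathcal F$,
$$w_0=\sqrt D\sum_{|k|\le N}g(k)(z_k'-z_k)+\sum_{|k|>N}g(k)\big(\sqrt D(z_k'-z_k)-w_k\big).$$
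By (6), Lemma 5 and Hölder's inequality, the last sum has $L^2$ norm $O(t^2e^{-2t})=o(\sqrt D)$.

Since $z$ is independent of $b$, we have $E|\sum_{|k|\le N}g(k)z_k|^2\le E\|g_0\|^2\le C$. On $\mathcal F$, the same $g$ is obtained from $b'$, which is independent of $z'$. So the sum with $z'$, restricted to $\mathcal F$, obeys the same bound. Hence $E[w_0^2;\mathcal F]=O(D)$. $\square$

### B. The lossy coding channel

**Lemma 8.** $W(D)\le D^{\gamma/(\gamma+2)-o(1)}$.

*Proof.* Let $\hat y$ have distortion at most $D$, and draw $x'$ from the posterior given $\hat y$. Apply a common uniform cyclic shift to $x$ and $x'$. This preserves their marginal laws. Now $Ew_0^2$ is twice the error per entry, and $E(Pw)_k^2\le4D$ for every $k$. Thus $\eta=e\|Pw\|_*+\sqrt D$ satisfies $E\eta^2\le CD$.

Put $t_1=\lceil\frac12\ln\frac1D\rceil$, $t_0=\lceil\delta t_1\rceil$ and $\rho^*=\rho^*_{t_1}$. Apply Lemma 6 with $K=2/\delta$ at every integer $t\in[t_0,t_1]$. The exceptional events have total probability $O(D)$. The event $\|Pw\|_*>e^{-t_0}$ has probability $O(D^{1-\delta})$.

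Outside these events, take the largest $t\in[t_0,t_1]$ with $\|Pw\|_*\le e^{-t}$. Then $e^{-t}\le\eta$ and $\rho_t^*\le\rho^*$. If $\rho^*\eta^{1-\delta}\le1$, Lemma 6 applies and gives $|w_0|\le t_1^C\rho^*\eta^{1-\delta}$. Therefore
$$Ew_0^2\lesssim E\min(1,\rho^*\eta^{1-\delta})^2+D^{1-\delta}.$$

Define $r$ by $\frac1r=\frac1\beta+\frac{1-\delta}2$. For small $\delta$ we have $r\le2$. By Hölder's inequality and (7),
$$E\min(1,\rho^*\eta^{1-\delta})^2\le\big(E(\rho^*)^\beta\big)^{r/\beta}\big(E\eta^2\big)^{r(1-\delta)/2}\lesssim D^{\frac{(1-\delta)\beta}{2+(1-\delta)\beta}}.$$
The constants do not depend on $\hat y$. Let $\beta\uparrow\gamma$ and $\delta\downarrow0$. $\square$

### C. The rate

**Lemma 9.** Part 4 of Theorem 1 holds.

*Proof.* We split the rate as in [1]. For a test channel from $y$ to $\hat y$ with distortion at most $D$,
$$I(y;\hat y)=I(b;\hat y)+I(y;\hat y|b)\ge nH(p)-H(b|\hat y)+nR_n^0(D).$$

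Let $\varepsilon$ be the expected fraction of sites where $b$ differs from its posterior copy $b'$. For every $h>0$,
$$\Pr(b_k=1,b_k'=0)\le\Pr(0<|x_k|\le h)+\Pr(|w_k|>h).$$
Hence $\varepsilon\le2h+4W_n(D)/h^2$, and so $\varepsilon\le6W_n(D)^{1/3}$. Also $H(b|\hat y)\le H(b|b')\le nH(\varepsilon)$. Lemma 8 and Proposition 2 now give, uniformly in large $n$,
$$R_n(D)=R_n^0(D)+H(p)+O(D^c).$$

By Proposition 1 and Lemma 7, $\nu([0,\lambda])\le2M^0(\lambda)=O(\lambda^c)$. In particular, $\log_2\lambda$ is integrable. The function $\theta\mapsto\int\min(\lambda,\theta)\,d\nu$ is strictly increasing near $0$, so (1) passes to the limit for small $D$. In that limit $D=p\theta+O(\theta^{1+c})$, and
$$\int\log_2^+\frac\lambda\theta\,d\nu=\int\log_2\lambda\,d\nu+p\log_2\frac1\theta+O(\theta^c).$$
Eliminating $\theta$ completes the proof. $\square$

## VII. Discussions and numerical results

### A. The thresholds

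Let $a_1=\alpha(1)$ and $a_2=\alpha(2)$. Appendix B shows that
$$a_1=\frac{p^2+\frac4\pi pq\ln\frac1{\sqrt2\,p}}{p^2+q^2},\qquad a_2=\frac{\frac4\pi\sqrt{pq}\,\arccos\sqrt p-p}{1-2p}, \tag{11}$$
with $a_2=\frac12+\frac1\pi$ at $p=\frac12$. Theorem 1 gives the following.

**Corollary 1.** Let $0<p<a<1$. The noise sensitivity $\sup_{D>0}M(D)/D$ is finite if $a>a_2$ and infinite if $a<a_2$. The support error rate is $D^{1/2+o(1)}$ if and only if $a\ge a_1$. As $p\to0$,
$$a_1\sim\frac4\pi\,p\ln\frac1p,\qquad a_2\sim2\sqrt p .$$

So for sparse signals, bounded sensitivity needs about $2/\sqrt p$ times as many low-pass measurements as Gaussian ones. The loss is caused by conditioning alone, since a decoder that knows the support has the same threshold.

There is an independent check on (2). Fix $a$ and let $p\to0$ with $\beta=\ln(1/p)/\xi_*$. Then $\alpha(\beta)\to\frac4\pi\arctan e^{-\xi_*}$, so
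$$\gamma\sim\frac{\ln(1/p)}{\ln\cot(\pi a/4)}.$$
This is the exponent produced by solid runs of spikes. A run of length $L$ has probability $p^L$, and by Slepian's asymptotics [11] its least singular value is $\tan(\pi a/4)^{L+o(L)}$.

### B. Other filters, and filtering before the multiplication

**Corollary 2.** Replace $P$ by a real filter with a bounded transfer function that vanishes outside $[-a/2,a/2]$ and is bounded away from zero on compact subsets of $(-a/2,a/2)$. Then parts 1 and 2 of Theorem 1 still hold.

*Proof.* The new observation can be simulated from the ideal one with bandwidth $a$ and noise variance $cD$. For each $a'<a$, it can in turn simulate the ideal one with bandwidth $a'$ and noise variance $C_{a'}D$. The claim follows because $\gamma$ is continuous in $a$. $\square$

Exchanging the filter and the Bernoulli factor gives random sampling of a band-limited Gaussian signal.

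**Corollary 3.** Let $0<a<p<1$ and $\gamma'=\gamma(1-p,1-a)$. Estimate $Ps$ from $b$ and the entrywise product $b\times Ps$, observed in white Gaussian noise of variance $D$. The limiting minimum mean square error per entry is $D^{\min(1,\gamma'/2)+o(1)}$, and it is $O(D)$ if $\gamma'>2$. As $p\to0$, the oversampling ratio $p/a$ at which $\gamma'=2$ tends to $\pi/(4-\pi)\approx3.66$.

*Proof.* Let $\Delta$ be the coordinate projection onto $S^c$. The total error is the expected sum of $D/(D+\lambda)$ over the eigenvalues $\lambda$ of $P-P\Delta P$ on the range of $P$. In the limit, it is at least $aD/(1+D)$ per entry.

The matrices $P\Delta P$ and $\Delta P\Delta$ have the same nonzero eigenvalues. So, apart from $\lambda=1$, the eigenvalues above are those of $(I-P)_{S^c}$. Modulation by $(-1)^k$ turns $I-\Pi$ into the low-pass projection of bandwidth $1-a$. By the argument of Appendix A, the limiting error is therefore $M^0(D)+O(D)$, computed for the parameters $(1-p,1-a)$. Now apply Theorem 1.

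By (11), $1-a_2(1-p)\sim(\frac4\pi-1)p$, which gives the last claim. $\square$

### C. Numerical results

The table evaluates (11).

| $p$ | vanishing error | optimal support exponent, $a_1$ | bounded sensitivity, $a_2$ |
|---|---|---|---|
| 0.01 | 0.01 | 0.055 | 0.180 |
| 0.1 | 0.1 | 0.286 | 0.471 |
| 0.5 | 0.5 | 0.721 | 0.818 |

For $p=0.1$, the example used in [1], recovery is possible from just over a tenth of the spectrum. Recovery with error proportional to the noise needs almost half of it.

## VIII. Conclusions and future work

For a Bernoulli-Gaussian sequence behind an ideal low-pass filter with $p<a<1$, the single number $\gamma(p,a)$ determines the white noise error, the support error and the worst-case error to exponential order. In this whole range the support costs its full entropy $H(p)$ at high resolution, although stable recovery of the amplitudes begins only at $a_2$.

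We have not decided whether the noise sensitivity is finite at $a=a_2$, and we have not treated $a=p$. The results concern optimal decoders and a single band on a one-dimensional grid. It would be interesting to find the exponents of convex decoders, and to learn whether an interval is the worst frequency set of a given measure.

## Appendix

### A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Identify the index set with an interval of $\mathbb Z$ centered at $0$. The entries of $P$ converge to those of $\Pi$. All these operators are projections, so the convergence is strong. By cyclic symmetry, for $m\ge1$ the $m$-th moment of $\nu_n$ is
$$E\big\langle e_0,(\operatorname{diag}(b)\,P\operatorname{diag}(b))^me_0\big\rangle .$$
It converges by bounded convergence. Hence $\nu_n$ converges weakly on $[0,1]$.

Given $b$, the posterior covariance of $x_S$ is $(I+P_S/D)^{-1}$. This gives the formula for $M^0$ and the bound $M\ge M^0$. The two lower bounds on $M^0$ follow from $P_S\preceq I$ and $\operatorname{rank}P_S\le an+1$.

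To bound $B$, reveal every $b_k$ with $k\ne0$. Then $\tilde y$ has law $N(0,\Sigma)$ or $N(0,\Sigma+hh^{\mathsf T})$, where $h=Pe_0$ and $\Sigma\succeq DI$. This is equivalent to testing $N(0,1)$ against $N(0,1/V)$, where
$$V=(1+h^{\mathsf T}\Sigma^{-1}h)^{-1}\in\Big[\frac D{1+D},1\Big].$$
The second density is everywhere at least $\sqrt V$ times the first. So the error probability is at least $pq\sqrt V$.

Also, $V$ is the posterior variance of $x_0$ when $b$ is known and $b_0=1$. Hence $pEV\to M^0(D)$. Both bounds follow from $\sqrt V\ge\max\{V,\sqrt{D/(1+D)}\}$. $\square$

**Proof of Proposition 2.** The inequality follows from $I(y;\hat y)\le H(b)+I(y;\hat y|b)$. Given $b$, the vector $y$ is Gaussian, and its covariance has the same nonzero eigenvalues as $P_S$. Reverse water-filling [20, Section 10.3.3] applies for each $b$. There is a single constraint on the average distortion, so by convexity one water level is optimal for all $b$. This gives (1). $\square$

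### B. Evaluation of the thresholds

The substitution $\tau=e^{-\xi}$ in (2) gives
$$\alpha(\beta)=\frac{4p}\pi\int_0^1\frac{d\tau}{(p+q\tau^\beta)(1+\tau^2)} .$$
For $\beta=1$ and $\beta=2$, the integrand equals, respectively,
$$\frac1{p^2+q^2}\Big(\frac{q^2}{p+q\tau}+\frac{p-q\tau}{1+\tau^2}\Big)\qquad\text{and}\qquad\frac1{q-p}\Big(\frac q{p+q\tau^2}-\frac1{1+\tau^2}\Big).$$
Integrating, and using $\arctan\sqrt{q/p}=\arccos\sqrt p$, gives (11). The value of $a_2$ at $p=\frac12$ follows by continuity.
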